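# The Decidability Frontier of Parametric Reachability for Vertex-Replacement Graph Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks of finite-state processes that communicate by binary handshaking and are specified by vertex-replacement (VR) grammars. For any class $\mathcal A$ of edge-labelled architectures, we let the input range over all grammars whose architectures lie in $\mathcal A$. We prove that parametric reachability, with Presburger constraints on the numbers of processes in each state, is decidable exactly when every VR subset of $\mathcal A$ avoids two patterns: long shortcut-free routes and large staircases. Coverability is decidable exactly when the first pattern is avoided. Whether the language of a given grammar avoids these patterns is itself decidable.

## 1 Introduction

The topology of a datacenter is designed before its final size is known, so correctness must be established for a whole family of networks. Graph grammars describe such families recursively. Hyperedge-replacement (HR) grammars produce sparse families, such as rings and trees. VR grammars also produce dense ones, such as cliques and the fully connected layers of a switching fabric.

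Iosif, Sangnier and Villani [13] reduce the parametric reachability problem (PRP) for VR grammars to the same problem for HR grammars, where incomplete verification methods are available [3]. Both problems are undecidable. The reduction does not reveal which networks can be verified exactly, since its routers may form long chains even when the original networks are cliques. On which architectures, then, can arbitrary finite-state processes be verified?

*Contribution.* We answer this question for Presburger specifications and for coverability (Theorem 1). There are two obstructions. A *route* is a path on which a process can recognize its successor, and long routes make coverability undecidable. A *staircase* is a triangular pattern of links, and large staircases make reachability undecidable. We prove that there are no other obstructions.

| Class of architectures | Coverability | Presburger reachability |
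|---|---|---|
| complete multipartite graphs; complements of forests | decidable | decidable |
| star forests; layered datacenters (Example 1) | decidable | undecidable |
| rings; trees | undecidable | undecidable |

The main technical result is the reachability algorithm. Missing links make processes in the same state distinguishable, so the usual translation to Petri nets is not exact. We interleave a decomposition of runs with a decomposition of the network.

The classification concerns classes of architectures, with all the ways in which a grammar can place processes on them. An individual grammar that contains an obstruction may still have a decidable problem: adding identically labelled paths to the cliques creates no new behavior. We do not treat the unrestricted arithmetic allowed in [13], which is undecidable even without a network, and we give no complexity bounds.

*Related Work.* Handshaking on cliques reduces to Petri nets [12], whereas rings are undecidable [10]. Coverability is decidable for several models of bounded depth [8,19], including handshaking on trees [7]. Aminof et al. [2] treat bounded clique-width by restricting communication to token passing. Lasota's conjecture [16] relates coverability of data nets to well-quasi-orders (wqo), in a model that tests both relations and their negations. A handshake can only test that a link is present.

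The closest structural result is the characterization of labelled wqo classes of bounded clique-width by Dumas and Lopez [9], on which our coverability algorithm relies. Pumping along idempotent relabellings also comes from that line of work [6,9]. Our decomposition of runs adapts those of Mayr [18] and Kosaraju [15], with the acceleration of Karp and Miller [14]. Testing for zero by abandoning tokens is known from data nets [17,22], and the chain condition of Section 4.4 is familiar from stability theory [21].

*Notation.* We write $[p]=\{1,\dots,p\}$ and MSO for monadic second-order logic. Trees have their root at the top.

## 2 Graphs

Let $\Delta$ be a finite set of edge labels, with an involution $\delta\mapsto\delta^{-1}$ that names a link from its other end. A *graph* has finitely many vertices, labelled over a finite alphabet, and sets $E(u,v)\subseteq\Delta$ with $E(v,u)=E(u,v)^{-1}$ and $E(u,u)=\emptyset$. If $\delta\in E(u,v)$, then $u$ has a *$\delta$-edge* to $v$. Erasing the vertex labels gives the *architecture*.

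**Definition 1.** A *$k$-route* of length $\ell$ is a sequence of distinct vertices $v_0,\dots,v_\ell$ whose steps $1,\dots,\ell$ are coloured with $k$ colours. Each colour $\gamma$ has a label $\delta_\gamma$. If step $i$ has colour $\gamma$, then $\delta_\gamma\in E(v_{i-1},v_i)$, and $\delta_\gamma\notin E(v_{i-1},v_j)$ for every later step $j$ of colour $\gamma$.

A *staircase* of length $\ell$ and width $w$ consists of a label $\delta$, vertices $a_1,\dots,a_\ell$ and sets $B_1,\dots,B_\ell$ of $w$ vertices each. Each $a_i$ has a $\delta$-edge to every vertex of $B_i$, and to no vertex of $B_j$ for $j>i$.

**Definition 2.** A set of graphs is *shallow* if, for every $k$, its $k$-routes have bounded length. It is *thin* if it is shallow and, for some $n$, has no staircase of length $n$ and width $n$.

*Example 1.* The steps of one colour in a route form a staircase of width 1, so a bound on the length of such staircases implies thinness. In a complete multipartite graph their length is at most 2. It is also bounded in complements of forests, because a long one contains a large biclique of non-edges.

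Consider next datacenters in the style of [13]. Spine switches are linked to all leaf switches, the leaf switches of a cluster to all its rack switches, and each rack switch to its own servers. This family has bounded shrub-depth, so it is wqo with labels [11], which excludes long routes. It is not thin, because the racks form large staircases.

### 2.1 Grammars

We use VR grammars in the standard normal form that creates edges only when two graphs are joined [5]. A grammar $\Gamma$ has a set $[p]$ of *ports* and two forms of rules. The first produces one labelled vertex with a port. The second, $X\to\mathsf{op}(Y,Z)$, takes a disjoint union, sets the edges between the two arguments as a function of the ports, and applies a map $[p]\to[p]$ to the ports of each argument. The language $\mathcal L(\Gamma)$ is a *VR set*.

Derivation trees are binary, and their leaves are the vertices of the graph. Let $V_x$ be the set of vertices under a node $x$. Vertices with the same port at $x$ have the same edges to each vertex outside $V_x$. We use the following effective results [5].

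- **(F1)** Changing the vertex labels in all ways that satisfy an MSO property of derivation trees gives a VR grammar with the same ports.
- **(F2)** A set of graphs obtained from a regular set of trees by an MSO transduction is VR, and so has bounded clique-width.
- **(F3)** The vectors $(|X_1|,\dots,|X_r|)$ of the tuples of sets that satisfy an MSO formula in some derivation tree form a semilinear set.

### 2.2 Loops

For a node $x$ strictly above a node $y$, the *context* with *top* $x$ and *bottom* $y$ is the subtree at $x$ minus the subtree at $y$. Its *relabelling* maps ports at $y$ to ports at $x$. A vertex $v$ in it has an *interface* $(\pi_v,\sigma_v)$. Here $\pi_v$ is its port at $x$, and $\sigma_v(i)$ is its set of edges to a vertex with port $i$ at $y$. Since edges are created at least common ancestors, we have:

- **(R)** Replace pairwise disjoint contexts by contexts with the same end nonterminals and relabellings. The edges between two vertices that are not in the same context depend only on the contexts containing them, if any, and on their interfaces.

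A *loop* of *kind* $(X,e)$ is a context with nonterminal $X$ at both ends and an idempotent relabelling $e$. A *chain* is a sequence $f_1,\dots,f_r$ of consecutive loops of one kind, listed downwards.

Let $f_0$ contain the vertices not under the top of the chain, and $f_{r+1}$ those under its bottom. The former have a map $\sigma_v$ on the ports at the top, and the latter have a port $\pi_v$ at the bottom. The *type* of $v$ is $(e(\pi_v),\sigma_v\circ e)$, omitting an undefined component. Put $\mathrm{far}(u,v)=\sigma_u(e(\pi_v))$. This depends only on the two types, and
$$E(u,v)=\mathrm{far}(u,v)\quad\text{if } u\in f_i,\ v\in f_j,\ j\ge i+2.\tag{1}$$

A *zone* is a chain of two loops. To *insert* in a zone is to put further loops of its kind between these two. Insertion preserves the relabelling of the zone and the interfaces of its old vertices. The interface of an inserted vertex is its type.

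**Lemma 1.** *For every $r$ one can compute $N$ such that, for every set $S$ of $N$ vertices, some chain of $r$ loops has a vertex of $S$ in each loop and has its top in the subtree spanned by $S$.*

*Proof.* The spanned subtree has a branch with at least $\log_2N$ branching nodes. Colour each pair of these by their nonterminals and the relabelling between them, and apply Ramsey's theorem. ∎

**Lemma 2.** *Given $m$ families, each of $m$ pairwise disjoint contexts, one can choose pairwise disjoint representatives.*

*Proof.* Choose a context with a deepest top. Any context that meets it contains that top, so it meets at most one member of each other family. Continue by induction. ∎

A *cut* of a chain $f_1,\dots,f_r$ is a partition $(L,R)$ of all vertices such that $L$ contains those of $f_0,f_1$, $R$ contains those of $f_r,f_{r+1}$, and $E(u,v)\subseteq\mathrm{far}(u,v)$ for all $u\in L$, $v\in R$. Put $k_0=(p\,2^{p|\Delta|})^2|\Delta|$.

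**Lemma 3.** *If there is no $k_0$-route of length $d$, every chain of $d+1$ loops has a cut.*

*Proof.* For vertices in the loops, write $u\Rightarrow v$ if some $\delta\in E(u,v)$ is not in $\mathrm{far}(u,v)$. Colour this step by $\delta$ and the two types. A shortest $\Rightarrow$-path is then a $k_0$-route. By (1), a step descends by at most one loop, so the vertices reachable from $f_1$ lie in $f_1,\dots,f_d$. Let $L$ consist of these vertices and $f_0$. The pairs involving $f_0$ or $f_{d+2}$ are covered by (1). ∎

## 3 Parameterized Systems

### 3.1 Behaviors

A *protocol* has a finite set $Q$ of states, an initial state for each vertex label, internal rules $q\to q'$ and handshake rules $(q_1,q_2)\xrightarrow{\delta}(q_1',q_2')$. Each vertex runs one process. A step applies an internal rule to one vertex, or a handshake rule to vertices $u,v$ with $\delta\in E(u,v)$. This is the model of [13], where a $\delta$-edge would be written as parallel edges, one for each rule labelled $\delta$.

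### 3.2 The Parametric Reachability Problem

**Definition 3.** PRP takes a grammar $\Gamma$, a protocol and a Presburger formula over the numbers $\#q$ of processes in each state. It asks whether some graph of $\mathcal L(\Gamma)$ has an *accepting run*, one that leads from the initial configuration to a configuration satisfying the formula. COVER is the case of conjunctions of constraints $\#q\ge c$.

For a class $\mathcal A$ of architectures, $\mathrm{PRP}(\mathcal A)$ and $\mathrm{COVER}(\mathcal A)$ are these problems under the promise that all architectures of $\mathcal L(\Gamma)$ lie in $\mathcal A$.

## 4 Classifying Architectures

**Theorem 1.** *Let $\mathcal A$ be any class of architectures over $\Delta$.*

1. *$\mathrm{PRP}(\mathcal A)$ is decidable if and only if every VR subset of $\mathcal A$ is thin.*
2. *$\mathrm{COVER}(\mathcal A)$ is decidable if and only if every VR subset of $\mathcal A$ is shallow.*
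3. *Given $\Gamma$, one can decide whether $\mathcal L(\Gamma)$ is shallow and whether it is thin.*

*One algorithm solves PRP for all thin grammars, and one solves COVER for all shallow grammars. In the negative cases, the problem is undecidable already for one fixed grammar.*

If $\mathcal A$ is itself a VR set, the conditions simply say that $\mathcal A$ is thin or shallow.

The idea of the reachability algorithm is as follows. After small blocks of processes are merged, almost every process of a thin network can be cloned. If there are enough places to put the clones, a run can be spread over them so that it never needs a missing link. If there are not, the network splits into simpler parts.

### 4.1 Undecidability

**Lemma 4.** *If $\mathcal L(\Gamma)$ is not shallow, COVER is undecidable for some grammar that has the same ports and produces only architectures of $\mathcal L(\Gamma)$.*

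*Proof.* Fix $k$ and labels $\delta_\gamma$ for which routes are unbounded. Label a vertex either as idle or with an incoming and an outgoing colour. One start vertex has only an outgoing colour, and one end vertex has only an incoming colour. Write $u\to v$ if some $\gamma$ is outgoing at $u$ and incoming at $v$, and $\delta_\gamma\in E(u,v)$.

Keep the labellings in which some $\to$-path leads from start to end, and every such path visits all non-idle vertices. This is an MSO condition, so (F1) applies. It holds exactly when the non-idle vertices form a route $v_0,\dots,v_\ell$ with these colours, and then $v_i\to v_j$ implies $j\le i+1$.

Each $v_i$ stores a tape cell and a bit. A token sweeps along $\to$, flipping bits and entering only vertices not yet flipped in this sweep. It must therefore visit $v_0,\dots,v_\ell$ in order. It then returns to $v_0$ along reversed arcs, changing nothing. Each sweep simulates one step of a Turing machine. Since $\ell$ is unbounded, the halting state is coverable iff the machine halts. ∎

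**Lemma 5.** *If $\mathcal L(\Gamma)$ has staircases of length and width $n$ for every $n$, then PRP is undecidable for some grammar that produces only architectures of $\mathcal L(\Gamma)$.*

*Proof.* Take the width much larger than the length. Shrink each $B_j$ so that it avoids the $a_i$ and its vertices have identical edges to them. By Ramsey's theorem, for some $\delta$, one of two patterns occurs with arbitrarily large length and width. Either $a_i$ has $\delta$-edges to $B_j$ iff $j\le i$ (*half-graphs*), or it has them iff $j=i$ (*star forests*).

*Half-graphs.* After reindexing, we have distinct vertices $a_1,b_1,\dots,a_n,b_n$ with $\delta\in E(a_i,b_j)$ iff $i\le j+1$. Label the two sides, distinguish $a_1$ and $b_n$, and make all other vertices idle. Such labellings are first-order definable, so (F1) applies.

A head starts at $a_1$ and moves to unvisited vertices along $\delta$-edges between the sides. The target requires that it end at $b_n$, having visited both sides entirely. Its path is then $a_1b_1a_2b_2\cdots$, because $b_1$ has only the neighbours $a_1,a_2$, after which $b_2$ has only $a_2,a_3$ left, and so on.

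The head simulates a two-counter machine, resting on a $b$-vertex between instructions. Each counter has a *guard*, initially $a_1$, and its value is the number of $b$-vertices carrying its mark.

- To increment, the head moves to the next $b$-vertex and marks it.
- To decrement, it passes control to the guard, which erases a mark on a neighbour and returns control.
- To test for zero at $b_j$, it dismisses the guard, moves to $b_{j+2}$, and appoints $a_{j+2}$ on the way.

No later guard of this counter has a $\delta$-edge to $b_1,\dots,b_j$, so a false zero test leaves a mark forever. Requiring that the machine halt and that no mark remain gives a reduction from halting with empty counters.

*Star forests.* The stars cannot communicate, so the grammar will correlate their sizes. Fix a finite set $\mathcal P$ of loops with a distinguished vertex, one for each kind and vertex type that occur.

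For any $m$, take a graph with $m$ very large stars. By Lemma 1, each star has a chain of $6m$ loops that all contain one of its leaves. Divide each chain into triples. By Lemma 2, choose pairwise disjoint triples that contain no centre, one per star. In each triple, insert after the first loop copies of the member of $\mathcal P$ that matches a leaf in the middle loop. By (R), each new distinguished vertex has a $\delta$-edge from the centre of this star and from no other centre. So $m$ stars can be extended independently by arbitrary amounts.

Fix a one-register machine whose halting problem, as a function of its input $x$, is undecidable [20]. Its instructions transform a value $\lambda z+\mu$ into $\lambda'z+\mu'$, for $z\in\mathbb N$ and constants $\lambda,\mu,\lambda',\mu'$.

Consider derivation trees with marked nodes $y_1,\dots,y_m$, listed in preorder. Each $y_i$ carries a loop $c_i\in\mathcal P$ for its nonterminal, an instruction, and a pendant path of length $x_i$. We require $x_m=0$ and put $x_0=0$. The instructions consist of *load*, a path through the machine's control graph from its initial to its halting location, and *halt*. These trees form a regular set.

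An MSO transduction inserts $1+x_{i-1}+x_i$ copies of $c_i$ at $y_i$, using each pendant path twice. It labels their distinguished vertices as one tag, $x_{i-1}$ inputs and $x_i$ outputs. It guesses centres, and checks that they correspond bijectively to the $y_i$, each having $\delta$-edges to exactly its own tag, inputs and outputs. It labels each centre with its instruction and makes all remaining vertices idle. By (F2), the result is a VR set. By the extension argument above, all admissible sequences of instructions and values occur.

Each centre consumes $\lambda z+\mu$ inputs and $\lambda'z+\mu'$ outputs, for a $z$ of its choice. The *load* centre consumes $x$ outputs, and the *halt* centre consumes any number of inputs. All centres can finish, with every input and output consumed, iff the machine halts on $x$. ∎

### 4.2 Coverability

We use the following result of Dumas and Lopez [9, Theorems 5 and 6]. Let $\mathcal C$ be a hereditary class of simple graphs of bounded clique-width. Either $\mathcal C$ is wqo under labelled induced embeddings for every finite label set, or it existentially transduces all paths. In the second case, there are a finite label set and an existential first-order formula $\psi(x,y)$ that defines arbitrarily long paths, plus isolated vertices, in labelled members of $\mathcal C$.

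**Lemma 6.** *COVER is decidable for grammars whose $k_0$-routes have bounded length.*

*Proof.* By (F3), find $d$ such that no $k_0$-route has length $d$. Call a set $U$ of vertices of a derivation tree *saturated* if, for every cut $(L,R)$ of every chain of $d+1$ loops, $E(u,v)=\mathrm{far}(u,v)$ for all $u\in U\cap L$ and $v\in U\cap R$. This is an MSO property. The class $\mathcal S$ of graphs induced by saturated sets is therefore hereditary and has decidable membership.

If $U$ is not saturated, double an offending chain. Take the vertices of $L$ from the first copy and those of $R$ from the second. Edges within $L$ and within $R$ are unchanged, while those between them become $\mathrm{far}(u,v)$. So the graph induced by $U$ gains an edge. By iteration, every graph of $\mathcal L(\Gamma)$ is a spanning subgraph of a member of $\mathcal S$. Additional edges and vertices never prevent coverability, so $\mathcal S$ and $\mathcal L(\Gamma)$ give the same answers.

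We claim that $\mathcal S$ is wqo with any finite set of labels. Encode a graph by a simple graph on the vertices $(v,0)$ and $(v,\delta)$. Join $(v,0)$ to each $(v,\delta)$, and join $(u,\delta)$ to $(v,\delta^{-1})$ when $\delta\in E(u,v)$. Embeddings of encodings that respect the second components induce embeddings of the graphs. By (F2), the hereditary closure $\mathcal C$ of the encodings has bounded clique-width. So it suffices to exclude a formula $\psi$ as above. Suppose one exists, with $q$ variables.

Take a very long $\psi$-path, arising from a saturated set $U$. Lemma 1 gives a long chain in which every loop contains a vertex that underlies the path. Divide it into subchains of $d+1$ loops and cut each by Lemma 3. The cuts divide $U$ into a long sequence of parts, each meeting the path. By saturation, the edges between different parts depend only on the order of the parts and on the types.

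Colour each interval of parts by the set of its induced subgraphs with at most $q$ vertices. These subgraphs are taken in the labelled member of $\mathcal C$, up to isomorphisms that preserve labels, second components and types. Ramsey's theorem gives consecutive intervals $W_1,\dots,W_5$ whose consecutive unions all have the same colour.

Since the path is connected, $\psi(u,v)$ holds for some $u\in W_3$ and $v\notin W_3$. Consider $u$, $v$ and the witnesses of $\psi(u,v)$. Move those in $W_1\cup W_2$ to an isomorphic copy in $W_1$, and those in $W_4\cup W_5$ to one in $W_5$. Those in $W_3$ can now be moved to any of $W_2,W_3,W_4$ without changing the induced subgraph. The image of $v$ thus has three $\psi$-neighbours, a contradiction.

Configurations over $\mathcal S$ therefore form a well-structured transition system [1] under induced embeddings. Minimal predecessors of an upward closure have at most two additional vertices, so they are computable. The backward algorithm terminates, and it remains to test whether one of the minimal configurations it finds is initial. ∎

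### 4.3 Merging Processes

A thin family can still have long staircases of width 1, as perfect matchings do. We first remove these.

**Lemma 7.** *Every instance of PRP with a thin grammar can be effectively transformed into an equivalent one in which staircases of width 1 have bounded length.*

*Proof.* By (F3), find $d$ and $n\ge2$ that exclude $k_0$-routes of length $d$ and staircases of length and width $n$. Below, "bounded" means bounded in terms of the grammar.

*Narrow edges.* A vertex of $V_y$ is *light at $y$* if fewer than $n$ vertices have its port at $y$. At most $pn$ vertices are light at $y$, and they remain light at lower nodes.

A $\delta$-edge from $a$ to $b$ is *wide at $a$* if there is a node $y$ with $b\in V_y$ such that:

- $a$ has $\delta$-edges to $n$ vertices that have the port of $b$ at $y$, and
- $a\notin V_y$, or $a$ is light at $y$.

An edge that is wide at neither end is *narrow*. If a narrow edge joins $a\in V_y$ to $b\notin V_y$, then $a$ is light at $y$, since otherwise the edge is wide at $b$.

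Let $y$ be the highest node at which $a$ is light. All narrow neighbours of $a$ lie under $y$ or its sibling. At each of these two nodes, there are fewer than $n$ of them for each port and edge label. Hence narrow edges have bounded degree.

*Loose edges.* Let $N$ be given by Lemma 1 for $r=2(d+1)+8n$. A narrow $\delta$-edge from $a$ to $b$ is *loose at $a$* if $a,b$ belong to a set $S$ of $N$ vertices connected by narrow edges, and some chain of $r$ loops satisfies the following:

- its top is in the subtree spanned by $S$;
- $b$ lies in one of its loops other than the first;
- it contains $2n$ disjoint zones that avoid $a$, such that inserting the loop of $b$ in any of them gives copies of $b$ to which $a$ has $\delta$-edges.

The *blocks* are the connected components formed by the narrow edges that are loose at neither end. We claim that they have fewer than $N$ vertices.

Otherwise, take a connected set $S$ of $N$ vertices in a block. Write its chain as $A\,C_1C_2\,B$, where $A,B$ have $4n$ loops and $C_1,C_2$ have $d+1$ loops. Take cuts $(L_i,R_i)$ of $C_i$. The set $S$ meets both $R_1\cap L_2$ and its complement. So one of the edges connecting $S$ is a $\delta$-edge from some $a\notin R_1\cap L_2$ to some $b\in R_1\cap L_2$. If $a\in L_1$, then $\delta\in\mathrm{far}(a,b)$, and the zones of $B$ show that this edge is loose. If $a\in R_2$, the zones of $A$ do. This is a contradiction.

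*Staircases between blocks.* Suppose there are arbitrarily long staircases $(a_i,\{b_i\})$ with $a_i,b_i$ in different blocks. A half-graph of length $n^2$ contains a staircase of length and width $n$. So, by Ramsey's theorem, we may assume that $\delta\in E(a_i,b_j)$ iff $i=j$. By symmetry, we may also assume that all these edges are wide at $a_i$, or that all are loose at $a_i$.

In the wide case, let $y_i$ be the witnessing node. In the loose case, let $y_i$ be the root of the subtree spanned by the witnessing set $S_i$. Order the indices by nondecreasing depth of $y_i$.

Suppose that $m$ indices, renamed $1,\dots,m$, satisfy $a_i\in V_{y_j}$ for all $i<j$. Then $y_2,\dots,y_m$ lie on one branch, and $a_i\in V_{y_m}\subseteq V_{y_i}$ for $2\le i<m$. In the wide case, these $a_i$ are light at $y_m$. In the loose case, some narrow edge of $S_i$ leaves a child of $y_m$, so $a_i$ is within $N$ narrow edges of a vertex that is light at such a child. In both cases $m$ is bounded.

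Ramsey's theorem now gives $n$ indices with $a_i\notin V_{y_j}$ for all $i<j$. In the wide case, let $B_j$ consist of the $n$ witnessing neighbours of $a_j$. In the loose case, use Lemma 2 to choose pairwise disjoint witnessing zones that avoid all $n$ vertices $a_i$, and let $B_j$ consist of $n$ copies of $b_j$ inserted in the $j$-th zone. For $i<j$, the vertex $a_i$ has the same edges to $B_j$ as to $b_j$, by (1) and (R) in the loose case. We obtain a staircase of length and width $n$ in a graph of $\mathcal L(\Gamma)$, a contradiction.

*The quotient.* Order each block as the leaves of the tree are ordered, and contract it to one vertex whose label records the induced graph. A $\delta$-edge from the $i$-th vertex of one block to the $j$-th vertex of another gets the label $(i,\delta,j)$. This is an MSO transduction, so (F2) gives a grammar. A contracted vertex runs the product of its processes, and the original counts are linear functions of the new ones.

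Given a staircase of width 1 in the quotient, keep a third of its indices so that its two sides are disjoint. It then yields a staircase between blocks, so its length is bounded. ∎

### 4.4 Cloning Processes

We now assume that there is no staircase of width 1 and length $n$. Such an $n$ can be found by (F3).

A *window* is a chain $f_1,\dots,f_5$. Its *core* is $f_3$, its *upper zone* is $f_1f_2$, and its *lower zone* is $f_4f_5$.

**Lemma 8.** *Insertion in zones never removes an edge between old vertices. If $v$ lies in the core of a window, and $v^*$ is a vertex of the same type inserted in its upper or lower zone, then $E(u,v^*)\supseteq E(u,v)$ for every $u$ outside that zone.*

*Proof.* Let $u,v$ be distinct vertices in the loops of a chain, in either order. Repeat the chain $2n$ times, and let $u_i,v_i$ be their copies in repetition $2i$. A label in $E(u,v)\setminus\mathrm{far}(u,v)$ would make $(u_i,\{v_i\})$ a staircase of length $n$. Hence $E(u,v)\subseteq\mathrm{far}(u,v)$. Both statements follow from this inclusion, (1) and (R). ∎

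**Lemma 9.** *One can compute $\beta$ such that the vertices of every derivation tree can be partitioned into a remainder and groups, each of at most $\beta$ vertices, where each group $g$ has a window and:*

*(a) $g$ lies in the core, and some loop $\hat g$ of the same kind, with at most $\beta$ nodes, has vertices in bijection with those of $g$, with the same labels and types;*

*(b) for any nodes $z,z'$, at most $\beta$ groups have $z$ in their upper zone and $z'$ in their lower zone.*

*Proof.* Let $c$ be a context with top $x$ and bottom $y$, or the whole tree. Annotate each node $z$ of $c\cup\{y\}$ with its nonterminal, the relabelling from $z$ to $x$, and whether $z$ is on the path from $x$ to $y$. If it is, add the relabelling from $y$ to $z$. Otherwise, add the edges between each port at $z$ and each port at $y$. For the whole tree, only the first two items are used. Removing a context whose ends have equal annotations preserves all other annotations. It therefore preserves the relabelling of $c$ and the interfaces of the remaining vertices.

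Consider families of pairwise disjoint cores of windows inside $c$, where the two ends of each core have equal annotations. A node is *hidden* if it is in one of these cores and is not its top, and *visible* otherwise. Choose a family with the fewest visible nodes.

If a branch had too many visible nodes, Ramsey's theorem would give visible nodes $z_0,\dots,z_6$ with equal annotations and the same relabelling between any two. The nodes other than $z_3$ delimit a window. Its core contains every core of the family that it meets, because its ends are visible. Replacing those cores by the new one hides $z_3$ and reveals nothing, a contradiction. So the number of visible nodes is bounded by a computable $\beta$.

The vertices of $c$ outside the chosen cores form a group $g$, and $\hat g$ is $c$ with these cores removed. For the whole tree, they form the remainder. Repeat the construction inside each chosen core, and discard empty groups. This gives (a).

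For (b), suppose $g$ is such a group and its core was chosen inside $c$. Then $z,z'\in c$, and the path between them meets the core of $g$, which contains neither. Cores are connected, so no core chosen inside $c$ contains both nodes. Thus $c$ is the last context of the recursion that contains both, and it has at most $\beta$ chosen cores. ∎

List each group as $g(1),\dots,g(s)$. Its *shape* is the list of its labels. A *class* is a nonempty set $C$ of groups of one shape. A *trace* of $C$ is a set $\{g\in C\mid\delta\notin E(u,g(i))\}$, for some $u,\delta,i$. It is *proper* if it differs from $C$.

The *height* of $C$ is the greatest $h$ for which there are groups $g_1,\dots,g_h\in C$ and traces $T_1,\dots,T_h$ with $g_j\notin T_j$ and $g_l\in T_j$ for all $l>j$. Indices that share $\delta$ and $i$ form a staircase, so the height is less than $H=n|\Delta|\beta$. A subset of a proper trace has smaller height than $C$, since that trace can be prepended to any such sequence.

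Call $C$ *$K$-rich* if it contains $K$ groups of which every proper trace contains at most $H$.

**Lemma 10.** *A class that is not $K$-rich is covered by fewer than $K$ groups and at most $2^K$ proper traces.*

*Proof.* Choose distinct groups one at a time. For every set $A$ of already chosen groups that lies in a proper trace, fix one such trace $T(A)$. Choose the next group outside all these traces. If this stops before $K$ groups are chosen, we have the cover.

Otherwise, suppose that a proper trace contains $m$ chosen groups. Each of them avoids the trace $T(A)$ of the earlier ones among the $m$. In reverse order, they show that the height is at least $m$. So $m<H$, and the class is $K$-rich. ∎

A *layout* of a tree consists of disjoint classes $C_1,\dots,C_r$. Vertices in none of their groups are *base* vertices, and each gets a colour of its own. For $g\in C_\kappa$, the vertex $g(i)$ gets the *class colour* $(\kappa,i)$. For class colours $c,c'$, put
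$$F(u,c)=\bigcup_{v\text{ of colour }c}E(u,v),\qquad F(c',c)=\bigcup_{u\text{ of colour }c'}F(u,c).$$
The *format* of the layout consists of the labels of the base vertices, the shapes of the classes, and the table $F(c',c)$.

A *site* for class $\kappa$ is a zone together with a loop of its kind that has at most $\beta$ nodes and whose vertices are listed with the shape of $C_\kappa$. Inserting this loop creates *clones*, one of each colour $(\kappa,i)$. Put $D=H|\Delta|\beta+1$. A *$K$-supply* consists of $K$ sites for each class, with pairwise disjoint zones, such that:

- **(S1)** for each vertex $u$ and each class, all but at most $D$ of the sites have a zone that avoids $u$ and produce clones $v^*$ with $E(u,v^*)\supseteq F(u,c)$, where $c$ is the colour of $v^*$;
- **(S2)** clones $u^*,v^*$ of colours $c',c$ from different sites satisfy $E(u^*,v^*)\supseteq F(c',c)$.

By (R), these conditions do not depend on how many loops are inserted.

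**Lemma 11.** *Given a format and $K$, one can compute $K'$ such that every layout of this format whose classes are $K'$-rich has a $K$-supply.*

*Proof.* In each class, fix $K'$ *candidates* that witness richness. A candidate $g\in C_\kappa$ is *good for $u$* if $E(u,g(i))=F(u,(\kappa,i))$ for all $i$. A failure puts $g$ in one of at most $|\Delta|\beta$ proper traces, so fewer than $D$ candidates of each class are not good for $u$.

For all class colours $c',c$ and each $\delta\in F(c',c)$, fix a vertex $w$ of colour $c'$ with $\delta\in F(w,c)$. If $g$ is good for all these witnesses, then $F(g(i),c')=F((\kappa,i),c')$ for all $i$ and $c'$.

The *marks* of a group are its vertices and the six nodes delimiting its window. Choose $K$ candidates in each class, independently and uniformly at random. We require that each chosen group:

- differs from the others;
- is good for the witnesses and for the vertices of the others;
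- has a zone containing no mark of the others.

Given the other choices, the number of candidates that fail has a computable bound independent of $K'$. For the last requirement, this follows by applying Lemma 9(b) to each pair of marks. By the union bound, a successful choice exists for a computable $K'$.

Take these zones, with the loops $\hat g$, as sites. They are disjoint, since of two contexts that meet, one contains the top of the other. Lemma 8 gives (S1).

For (S2), let $u^*,v^*$ be clones of $u\in g'$ and $v\in g$. The zone of $g'$ contains no mark of $g$, so insertion there preserves the window of $g$ and the type of $v$. Two applications of Lemma 8 give
$$E(u^*,v^*)\supseteq E(u^*,v)\supseteq E(u,v)=F(u,c)=F(c',c).\qquad∎$$

The following lemma is proved in the Appendix.

**Lemma 12.** *Given a format, an algorithm either establishes that the PRP instance is positive, or computes $K'$ such that no graph with an accepting run has a layout of this format in which all classes are $K'$-rich.*

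### 4.5 Proof of Theorem 1

Lemmas 4 and 5 give the negative cases of items 1 and 2, and Lemma 6 gives the positive case of item 2.

For the positive case of item 1, first apply Lemma 7. A *plan* is a tuple $(b;h_1,\dots,h_r)$. A layout *fits* it if it has at most $b$ base vertices and its classes can be assigned distinct indices $\kappa$ so that their heights are at most $h_\kappa$. Every tree has a layout that fits the initial plan, which has $b=\beta$ and one entry $H$ for each shape.

To process a plan, apply Lemma 12 to its finitely many formats. Accept if one call does. Otherwise, let $K'$ be the largest number returned. In every layout that fits the plan and belongs to a graph with an accepting run, some class is not $K'$-rich. By Lemma 10, we can move fewer than $K'$ of its groups to the base and partition the rest into at most $2^{K'}$ classes of smaller height.

We therefore replace the plan by one plan for each $\kappa$. In the new plan, $b$ grows by $\beta K'$, and $h_\kappa$ is replaced by $2^{K'}$ copies of $h_\kappa-1$, or deleted if it is zero. The multiset of entries $h_\kappa$ decreases, so the search is finite by König's lemma. If it ends without accepting, the instance is negative.

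For item 3, the proof of Lemma 4 shows that the vertex sets of $k_0$-routes are MSO-definable. By (F3), we can decide whether their size is bounded. If it is, then $\mathcal L(\Gamma)$ is shallow. Indeed, the grammar given by Lemma 4 would otherwise have the same $k_0$ and contradict Lemma 6.

By the first paragraph of the proof of Lemma 5, a shallow language is thin iff there is an $N$ such that all half-graphs have length at most $N$ and all star forests have at most $N$ centres with more than $N$ leaves. On a derivation tree, the least such $N$ is definable in cost MSO, that is, MSO with positive occurrences of $|X|\le N$. Boundedness of such functions on a regular set of finite trees is decidable [4]. ∎

## 5 Conclusions and Future Work

For handshaking networks specified by VR grammars, routes and staircases determine the classes of architectures on which coverability and Presburger reachability are decidable. Both conditions can be checked on a grammar. In particular, layered datacenters admit exact verification of coverability properties, but not of all counting properties.

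The complexity of the two algorithms remains open. Other natural questions are the corresponding frontier for liveness, and the classification of individual grammars with a fixed placement of processes.

## Appendix

### Proof of Lemma 12

Fix the format and store the colour of each process in its state. The initial counts consist of the base vertices and $\nu_\kappa$ groups of each class $\kappa$. The target is a finite union of linear sets, and we treat each of them separately. A *run* below is an accepting run on a graph with a layout of this format.

A *segment* consists of:

- a set $I$ of states, called *pools*, and a finite list of *pinned* processes;
- a finite strongly connected multigraph, with an entry node and an exit node;
- for each pool, an entry and an exit constraint in $\mathbb N\cup\{\omega\}$ on its number of unpinned processes, where $\omega$ means unconstrained.

A node records the state of each pinned process and the number of unpinned processes in each state outside $I$. An arc carries a rule and says which participants are which pinned processes. Its target is the result of applying the rule to its source.

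A *scheme* is a sequence of segments separated by single rules, called *joints*. A run *follows* it if the run splits into pieces and joint steps accordingly. Each piece must, for some choice of pinned vertices, trace a path from entry to exit and meet the constraints. Every run follows the initial scheme, which has one node, all states as pools, all rules as arcs, no pinned process, and only $\omega$-constraints.

The *rank* of a segment is the lexicographically ordered tuple of: $|I|$, the largest number of unpinned processes recorded at a node, the number of arcs, and the number of $\omega$-constraints. Schemes are compared by their multisets of ranks. This order is well-founded.

The *characteristic system* of a scheme has unknowns in $\mathbb N$ for the $\nu_\kappa$, the coefficients of the target, the numbers of uses of the arcs, and the values of the $\omega$-constraints. Its linear equations express that the arc counts form a flow from entry to exit, that each pool changes by the effect of the arcs, and that the state counts agree at the start, across joints, and at the end.

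If the system has no solution, we discard the scheme. If some $\nu_\kappa$ is bounded by $B$, we discard it and require $K'>B$. If an $\omega$-value is bounded, we substitute its possible values. If an arc count is bounded, we turn the uses of this arc into joints, delete the arc, and split the resulting paths along strongly connected components. The last two operations are effective and give finitely many schemes of lower rank.

Call the scheme *unbounded* if none of these cases applies. The homogeneous system then has a solution $h$ that is positive on all $\nu_\kappa$, arcs and $\omega$-values. Since rules preserve colours, $\omega$-pools have class colours. The $\omega$-pools are also the same on both sides of a joint.

Consider one piece of a run that follows an unbounded scheme. Its *entrants* are the unpinned processes that do not start in an $\omega$-pool. We scan the piece while maintaining a set $J\subseteq I$, initially the $\omega$-pools of the entry. An entrant is *released* when it first occupies a pool of $J$, which is called its *release state*. Unpinned processes other than unreleased entrants are *anonymous*.

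A *snapshot* consists of $J$, the node, the unreleased entrants with their states, and the vector counting anonymous processes in the pools outside $J$. If a snapshot agrees with an earlier one except that its vector is strictly larger in the componentwise order, we add the increased pools to $J$.

The piece *opens* when $J=I$ and all entrants are released. The time at which it *closes* is defined by scanning backwards from the exit. It is *deep* if it uses every arc, opens, closes, and opens no later than it closes.

**Fact 1.** *The pieces that are not deep follow finitely many computable sequences of segments of lower rank.*

*Proof.* An unused arc can be deleted. For the other cases, note that the vectors in snapshots have a computable bound. Indeed, $J$ and the set of released entrants change boundedly often. Between changes, erasing cycles leaves a sequence in which no snapshot dominates an earlier one, and whose entries grow by at most 2 per step. Dickson's and König's lemmas give a computable bound on its length.

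The time before opening consists of at most two stretches. In the first, some fixed pool stays outside $J$. We remove it from $I$ and record its bounded content in the nodes. In the second, $J=I$ and some fixed entrant never occupies a pool. We pin that entrant. Both operations lower the rank, and we split the resulting paths along strongly connected components.

The time after closing is symmetric. If the piece fails to open, fails to close, or closes before it opens, these stretches cover it. ∎

Call a run *deep* if all its pieces are deep. A vertex is *special* if it is pinned in some segment, is an entrant in either direction, or takes part in a joint. The number of special vertices is bounded by the scheme.

The *summary* of a deep run records the colours and mutual edges of the special vertices, their sets $F(u,c)$, their roles, their states at the ends of all pieces, and their release states in both directions. There are finitely many possible summaries. The *signature* of a vertex $u$ consists of its colour, its edges to special vertices, and its sets $F(u,c)$.

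An *ideal process* has a class colour $c$. It has edges $F(u,c)$ from each vertex $u$, and $F(c',c)$ from each other ideal process of colour $c'$. In any handshake, it can replace a vertex of its colour.

An *excursion* of $u$ is a path in a segment along which $u$ goes from a pool to a pool, meeting only pinned vertices and ideal processes. An *itinerary* is a sequence of excursions of the following form.

- If $u$ is special, then in each segment where it is not pinned, the excursions lead from its forward release state to its backward release state. Where $u$ is not an entrant in one direction, its entry or exit state is used instead.
- If $u$ is not special, the excursions start in its initial state, pass through all segments, and end each segment in an $\omega$-pool of the exit.

For a fixed summary, the existence of an itinerary for a signature is decided by searching a finite graph. We fix one itinerary whenever there is one.

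**Fact 2.** *In a deep run, every vertex has an itinerary, and the summary satisfies the following decidable conditions.*

- **(C1)** *The special vertices start in their initial states. At each end of a segment, they fill exactly the pinned positions, the recorded numbers and the finite constraints, and any others lie in $\omega$-pools. Joints are executed by their participants along existing edges and leave all others unchanged.*
- **(C2)** *Every arc can be executed with ideal processes in its unpinned roles, and all entrants have class colours.*
- **(C3)** *Each segment has an opening cycle at its entry node, executed by the pinned vertices, the entrants, and ideal processes drawn from the $\omega$-pools. It takes every entrant to its release state. In every pool with a finite entry constraint, it leaves more ideal processes than this constraint. Symmetrically, there is a closing cycle at the exit node.*

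*Proof.* (C1) holds by definition. By induction along the scan, anonymous processes and pools of $J$ have class colours. Every entrant becomes anonymous and every arc is used, which gives (C2). Since opening precedes closing, the actual trajectory of a vertex between its two releases gives its itinerary, with unpinned partners replaced by ideal processes.

For (C3), we show by induction along the scan that, for every $N$, the current snapshot can be reached with:

- ideal processes in place of the anonymous ones;
- released entrants resting in their release states;
- at least $N$ ideal processes in each pool of $J$.

For an ordinary step, use the induction hypothesis with a larger $N$ and replace the anonymous participants by ideal processes. When $J$ grows, repeat the portion between the two compared snapshots. This portion restores the node and the unreleased entrants, and decreases no pool outside $J$. Its consumption from $J$ is again covered by a larger $N$. At the opening time, return to the entry node using (C2).

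Conditions (C1) and (C2) are finite checks. Condition (C3) is a Petri net coverability question [14], with the entrants tracked in the finite control. ∎

A *realization* of a summary is a derivation tree with a colouring, special vertices and sets $F(u,c)$ that agree with the summary and the format, such that:

- each base colour occurs once, and the colours of each class occur equally often;
- every vertex has an itinerary.

Here the sets $F(u,c)$ are just labels. They need not be the unions defined in Section 4.4. By (F3), we can decide whether there is a realization with a $K$-supply, because everything except the equality of counts is expressible in MSO.

**Fact 3.** *From an unbounded scheme and a summary satisfying (C1)–(C3), one can compute $K$ such that, if there is a realization with a $K$-supply, the PRP instance is positive.*

*Proof.* *Choosing paths.* In each segment, let $\alpha$ and $\zeta$ be opening and closing cycles. Let $\mu$ be a cycle at the entry node that begins with $\alpha$ and contains every excursion in this segment of the fixed itineraries.

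Multiply $h$ so that its arc counts exceed those of $\alpha,\mu,\zeta$ together. Append an Eulerian cycle to $\mu$ so that the counts become equal. We also take $h$ large enough that each $\omega$-value at the entry exceeds the number of processes that $\alpha$ draws from that pool, and symmetrically for $\zeta$.

Fix a solution $x$ of the characteristic system that is positive on all arcs. In each segment, let $\eta$ be a path from entry to exit with these arc counts. The paths
$$\alpha^m\,\mu^m\,\eta\,\zeta^m$$
correspond to the solution $x+mh$. Every pool holds at least $m$ processes after $\alpha^m$ and before $\zeta^m$. By linear interpolation, it holds at least $m-O(1)$ throughout $\mu^m\eta$. None of these choices depends on a realization.

*Assigning processes.* Take a realization and call its vertices *old*. Let $m$ be large compared with their number. Add ideal processes until the initial counts are those of $x+mh$. We execute each path as follows.

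The first copy of $\alpha$ is executed as in (C3). In each later copy, ideal processes drawn during the preceding copy take the places of the entrants, and further draws use ideal processes not yet involved in $\alpha^m$. Each ideal process takes part in at most two copies. We execute $\zeta^m$ in the same way, backwards from the exit configuration prescribed by the summary and the itineraries.

During $\mu^m\eta$, the old vertices perform their excursions one at a time, in separate copies of $\mu$. All other unpinned roles are played by ideal processes, drawn from each pool in first-in, first-out order. The prefix $\alpha$ of each copy of $\mu$ is executed so that every unpinned process then outside the pools enters a pool. This is possible by (C2) and (C3).

After $\eta$, the old vertices and the state counts agree with those needed by $\zeta^m$. Ideal processes of one colour are interchangeable, so the two executions fit together. The joints are executed by (C1), and the final counts are in the target.

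*Bounding handshakes.* For large $m$, each pool holds more than $m/2$ ideal processes during $\mu^m\eta$, and there are at most $2(m|\mu|+|\eta|)$ draws. So each ideal process is drawn at most $4|\mu|+2$ times. Each time, it stays outside the pools for at most $2|\mu|+|\eta|$ steps of this phase.

Hence every ideal process takes part in at most $\ell$ handshakes in total, where $\ell$ is computable from the scheme and the summary alone. Put $K=\beta\ell D+1$.

*Placing ideal processes.* The colours of a class have equally many ideal processes, and this number tends to infinity with $m$. Partition them into tuples with one process of each colour and no handshake inside a tuple. This can be done one colour at a time by Hall's theorem, since a partial tuple conflicts with at most $\beta\ell$ processes and a process with at most $\ell$ tuples.

Assign the tuples greedily to sites of their class. A tuple has at most $\beta\ell$ partners. An old partner excludes at most $D$ sites, by (S1). An already placed ideal partner excludes only its own site. So some site is always available.

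At each site, insert one copy of its loop for each tuple assigned to it. The resulting graph belongs to $\mathcal L(\Gamma)$, and its vertices are exactly the old vertices and the ideal processes. Every handshake has the edge it needs: by Lemma 8 between old vertices, by (S1) between an old vertex and a clone, and by (S2) between clones. This is an accepting run. ∎

To finish the proof of Lemma 12, we process schemes, starting from the initial one. For an unbounded scheme, enumerate the summaries satisfying (C1)–(C3). For each, compute $K$ by Fact 3 and test for a realization with a $K$-supply. If a test succeeds, accept.

Otherwise, require $K'$ to be at least the numbers that Lemma 11 gives for these values of $K$. By Fact 2 and Lemma 11, no deep run whose layout has only $K'$-rich classes follows this scheme. By Fact 1, the runs that are not deep follow finitely many schemes of lower rank, which we process in turn.

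The search is finite by König's lemma. If it never accepts, return a $K'$ that meets the finitely many requirements collected. ∎
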